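# Learning many-body Hamiltonians at the Heisenberg limit with untrusted controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heisenberg-limited algorithms for learning many-body Hamiltonians assume perfect control operations. Yet calibrating those operations is one of the main reasons to learn a Hamiltonian. We show how to break this circle. We consider $N$ qubits on a $D$-dimensional lattice, with an unknown always-on interaction and bounded controls whose Hamiltonians are also unknown. Each control is a single-qubit field plus a finite-range error, which may be entangling, and the reference frame is fixed by the least-squares gauge condition. We prove that below a constant threshold, any coefficient of the interaction or of a control can be estimated to error $\epsilon$, with failure probability $\delta$, in the optimal total evolution time $\mathcal O(\epsilon^{-1}\log\delta^{-1})$. Neither the threshold nor the cost depends on $N$. All coefficients together take time $\mathcal O(\epsilon^{-1}\log^D(\epsilon^{-1})\log(N/\delta))$. The algorithm uses no ancillas and tolerates constant state preparation and measurement error. The error model is maximal among linear finite-range models: adding any further direction raises the cost to $\Omega(\epsilon^{-2})$.

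## 1 Introduction

Estimating a coefficient of an unknown Hamiltonian to error $\epsilon$ requires total evolution time of order at least $\epsilon^{-1}$. This is the Heisenberg limit. It is difficult to reach in a many-body system, because the interactions scramble a local signal long before time $\epsilon^{-1}$. Huang, Tong, Fang and Su [1] reached it at a cost independent of the system size. They *reshape* the Hamiltonian into noninteracting patches, using perfect, instantaneous single-qubit gates at intervals of order $\sqrt\epsilon$. They note that gate speed limits the precision, and ask whether other controls could take the place of these gates.

Some control is necessary in general [2], and later work has reduced how demanding it must be. Bounded control strength [2] or constant time resolution [3] suffices if multi-qubit operations are available. Static single-qubit fields of constant strength suffice for a constant number of qubits [4]. On lattices, Shin, Lee, Marvian and Tong [5] learn all coefficients in time $\mathcal O(\epsilon^{-1}\log^D(\epsilon^{-1})\log^2(N/\delta))$, using static fields of strength $\mathrm{polylog}(\epsilon^{-1})$. All these results assume that the controls act exactly as specified. So does the recent classification of what can be learned under state preparation and measurement (SPAM) error [6].

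This assumption is circular when the purpose is calibration. A drive has an unknown gain, leaks onto other qubits, and induces unwanted couplings. An error of size $\epsilon$ in any of these can imitate the signal being measured.

Gate set tomography [7, 8] and robust phase estimation [9] avoid the circularity in small systems by treating the operations themselves as unknown. They obtain Heisenberg scaling by repeating short sequences, called germs, many times. In a large interacting system, such repetition leads back to scrambling. Scalable linearized gate set tomography [10] uses shallow circuits, so that its linear approximation remains valid.

In this paper, we prove that an interacting lattice of any size can learn its own interaction and its own controls at the Heisenberg limit. Any one coefficient costs

$$T=\mathcal O(\epsilon^{-1}\log\delta^{-1}).$$

We require only that the control errors, the SPAM errors, and the ratio of interaction strength to control strength lie below a constant. These imperfections need not shrink with $\epsilon$ or $N$, and none of the available operations need be a single-qubit operation.

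The result has limitations. We assume static coherent errors, a linear response to the control amplitudes, and exact timing, including for short intervals. The terms must have finite range in the frame fixed by Eq. (2) below. Our threshold is extremely small. Unlike the protocol of [5], ours is adaptive, and we do not prove a polynomial bound on its classical running time.

## 2 Main results

Fix a dimension $D$ and an integer range $r_0\ge1$. The qubits occupy a set $\Lambda\subset\mathbb Z^D$ of size $N$, and $d$ denotes distance in the maximum norm. A control is indexed by $j=(x,i)$, where $x=x_j$ is a site and $i\in\{1,2,3\}$ is an axis. The corresponding Pauli matrix is $\sigma_j$. A *device* is a family of Hamiltonians

$$H(u)=V_0+\sum_j u_j(\sigma_j+V_j),\qquad |u_j|\le4, \tag{1}$$

where

$$V_0=\sum_E\lambda_{0,E}E,\qquad V_j=\sum_E\lambda_{j,E}E.$$

Here $E$ ranges over the set $\mathcal S$ of nonidentity Pauli strings whose support has diameter at most $r_0$. In $V_j$, we require that $\operatorname{supp}E\cup\{x_j\}$ have diameter at most $r_0$. All coefficients are real and unknown.

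If every operation is untrusted, a common unitary change of frame is unobservable. Gate set tomography usually fixes the frame by a least-squares fit to the intended operations [8]. We impose

$$\sum_j[\sigma_j,V_j]=0. \tag{2}$$

This says that $W=I$ is a stationary point of $\sum_j\|W^\dagger(\sigma_j+V_j)W-\sigma_j\|_F^2$.

Equation (2) does not restrict $V_0$, or any term of $V_j$ that commutes with $\sigma_j$. It therefore allows gain errors, leakage to neighbors, drive strengths that depend on neighboring qubits, and couplings induced between spectators. If all control errors are sums of single-qubit terms, then (2) can always be arranged by a polar decomposition at each site. For general errors, a change of frame may increase the range, so (1) and (2) together are a modeling assumption.

An experiment prepares $|0^N\rangle$, applies a piecewise constant *waveform* $u(t)$, and measures in the computational basis. Runs are independent. The total evolution time is the sum of their durations, including all time spent on control. We say that the SPAM error is at most $\eta$ if, for every set $X$ of qubits:

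- the prepared marginal on $X$ is within trace distance $\eta|X|$ of the ideal one;
- for every measured state, the outcome distribution on $X$ is within total variation distance $\eta|X|$ of the ideal one.

**Theorem 1.** *There is a constant $\eta>0$, depending only on $D$ and $r_0$, with the following property. Suppose that a device satisfies (2), and that its coefficients and its SPAM error are at most $\eta$ in magnitude. For $0<\epsilon\le\eta/2$ and $0<\delta\le1/3$, there are adaptive algorithms that achieve the following with probability at least $1-\delta$.*

1. *Any prescribed coefficient $\lambda_{0,E}$ or $\lambda_{j,E}$ is estimated to error $\epsilon$, in total evolution time $\mathcal O(\epsilon^{-1}\log\delta^{-1})$ and with $\mathrm{polylog}(\epsilon^{-1})\log\delta^{-1}$ experiments.*
2. *All coefficients are simultaneously estimated to error $\epsilon$, in total evolution time $\mathcal O(\epsilon^{-1}\log^D(\epsilon^{-1})\log(N/\delta))$.*

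*The implied constants depend only on $D$ and $r_0$.*

After rescaling time, the hypothesis on $V_0$ allows coefficients bounded by $1$ and controls of constant strength $4/\eta$.

The first bound is optimal in both $\epsilon$ and $\delta$. The lower bound of [1] shows that distinguishing $V_0=\pm2\epsilon E$ under depolarizing measurement noise $\eta$ takes time at least $\log(1/2\delta)/(4\epsilon\log(1/\eta))$, even with arbitrary perfect controls.

We also show that (2) cannot be relaxed to a weaker linear condition.

**Theorem 2.** *Fix $\Lambda$ and $\eta>0$. Let $\mathcal L$ be a linear space of coefficient vectors for (1) that strictly contains the space defined by (2). Suppose that an algorithm estimates all coefficients to error $\epsilon$, with probability $2/3$, for every device in $\mathcal L$ whose coefficients and SPAM error are at most $\eta$. Then its total evolution time is $\Omega(\epsilon^{-2})$ as $\epsilon\to0$.*

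## 3 Proof ideas

The first four parts of this section concern Theorem 1. The last concerns Theorem 2.

### 3.1 Testing a model against the device

The algorithm maintains a model of the device and repeatedly halves its error, as in [2, 3]. Those works cancel the current estimate with trusted multi-qubit operations, which we do not have.

Instead, we design a waveform under which local operators *in the model* remain localized for arbitrarily long times. If the model error is $\mu$, we run this waveform on the device for time $c/\mu$. The deviation from the prediction then measures a linear function of the error. Distant coefficients have exponentially small influence, so they can be learned with exponentially less precision. The total cost is a convergent geometric sum.

### 3.2 Constructing accurate gates from entangling controls

Reshaping needs accurate Pauli gates. Even a known device may be unable to approximate them on the original qubits. We show that it can always approximate them, to any accuracy, in a slightly different tensor product structure.

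Suppose that we have Pauli gates with error $\gamma$. Average each control over conjugation by these gates, with signs chosen to preserve $\sigma_j$. After two such averages, the first-order error has the form $i[k,\sigma_j]$, with the *same* $k$ for every $j$. One change of frame removes it from all controls at once. A product formula then gives gates with error $\gamma^{6/5}$, and we iterate.

Correcting an approximate representation by averaging goes back to Kazhdan [11]. The required inverses come from Eulerian decoupling [12], in the spirit of inverse-free compilation [13]. Concatenated bounded controls were developed in [14]. Here the iteration must handle errors in the controls, track a changing frame, and converge uniformly in $N$.

### 3.3 Reshaping without losing locality

Each iteration generates longer Pauli strings, and cancelling all of them would be too expensive. A twirl over $M$ Pauli frames multiplies the surviving coefficients by $M$. However, a fixed string survives a random twirl with probability only $1/M$.

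We therefore measure errors by the sum of the $s$-th powers of their coefficients, with $s<1$. This quantity contracts by $M^{s-1}$ in expectation, whatever the length of the strings. Our norm combines the exponential weights of prethermalization theory [15] with the fractional powers used in localization theory [16].

### 3.4 Preserving the signal

Accurate gates are slow, so we use them rarely. Most of the time is spent repeating a simple germ. At increasingly long intervals, we twirl with increasingly accurate gates that commute with a chosen probe string $E$.

The phase accumulated along $E$ becomes large and interferes with cancellation. We compensate by choosing signs for which $\sum_l\pm z^l$ is small, where $z$ is the phase factor predicted by the model. Germs that drive at most two qubits then determine every coefficient.

### 3.5 Establishing the lower bound

Every linear model larger than (2) contains an infinitesimal change of frame. A displacement $\epsilon$ in that direction can be absorbed into the SPAM error, up to a Hamiltonian perturbation of order $\epsilon^2$.

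## 4 Outlook

Theorem 1 shows that calibrated controls are not a prerequisite for scalable Heisenberg-limited learning. Several questions remain. Can exponentially decaying terms be allowed, so that (2) becomes purely a convention? Can the factor $\log^D(\epsilon^{-1})$ be removed when all coefficients are learned? Is there an analogous theorem for a finite gate set with fixed gate durations? For experiments, the main tasks are to find a realistic threshold and an efficient way to design the waveforms.

## A Preliminaries

We begin with the norms used in the proofs and four lemmas about them.

### A.1 Notation

The letter $C$ denotes constants depending only on $D$ and $r_0$. Unitaries, including products of Pauli strings, are identified up to phase. A *product unitary* is a tensor product of single-qubit unitaries. Sections A–C concern a set $\Omega\subseteq\Lambda$, and no constant depends on $\Omega$.

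Fix a finite box containing all points within distance $2r_0$ of $\Omega$. A *label* is a pair $\ell=(X,P)$, where $X$ is a connected subset of the box and $P$ is a nonidentity Pauli string supported in $X\cap\Omega$. Points at distance one are adjacent.

An *interaction* is a real function $a$ on labels. It represents the operator $\sum a(X,P)P$, which we also denote by $a$. Absolute values and inequalities between interactions are taken label by label. An operator is *bounded by* $\alpha$ if it has a representation $a$ with $|a|\le\alpha$.

**Definition 3 (Majorants).** Set $s=10^{-3}$. A *majorant* is a nonnegative function $\alpha$ on labels. For $\kappa\ge0$, let

$$\|\alpha\|_\kappa=\max_x\sum_{(X,P):\,x\in X}\alpha(X,P)^s e^{\kappa|X|}.$$

We write $U\in\mathcal U(\alpha)$ if $U=\mathcal T\exp(-i\int a_t\,dt)$ for an integrable path of interactions with $\int|a_t|\,dt\le\alpha$. Once a path is chosen, $\int a_t\,dt$ is called the *first-order term* of $U$.

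We use the following immediate facts without comment.

- We have $\|\alpha+\beta\|_\kappa\le\|\alpha\|_\kappa+\|\beta\|_\kappa$ and $\|c\alpha\|_\kappa=c^s\|\alpha\|_\kappa$.
- If $\|\alpha\|_\kappa\le1$, then $\sum_{X\ni x,P}\alpha(X,P)e^{\kappa|X|}\le\|\alpha\|_\kappa$.
- We have $\mathcal U(\alpha)\mathcal U(\beta)\subseteq\mathcal U(\alpha+\beta)$, and first-order terms add.
- The set $\mathcal U(\alpha)$ is closed under inversion and Pauli conjugation.

Let $\iota_y$ equal $1$ on the three labels with $X=\{y\}$ and $0$ elsewhere. Put $\iota=\sum_{y\in\Omega}\iota_y$.

Assign to each term of a device a cube of $(r_0+1)^D$ points containing its support, and also containing $x_j$ if the term belongs to $V_j$. Let $\beta_*$ equal $C\eta$ on all labels whose set is such a cube. Product unitaries preserve supports. Hence, for a device with coefficients at most $2\eta$, the interaction picture gives

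$$e^{-itH(u)}\in e^{-it\,u\cdot\sigma}\,\mathcal U(t\beta_*),\qquad \|\beta_*\|_6\le C\eta^s. \tag{3}$$

### A.2 Conjugating interactions

**Lemma 4 (Conjugation by a small evolution).** *Let $0<\Delta\le\min(1,\kappa)$ and $8\|\alpha\|_\kappa\le\Delta$. There is a linear, monotone map $\beta\mapsto\alpha\star\beta$ on majorants with*

$$\|\alpha\star\beta\|_{\kappa-\Delta}\le\frac{16}{\Delta}\|\alpha\|_\kappa\|\beta\|_\kappa. \tag{4}$$

*Every set occurring in $\alpha\star\beta$ contains a set occurring in $\beta$. If $U\in\mathcal U(\alpha)$ has first-order term $k$ and $b$ is an interaction, then:*

1. *$U^\dagger bU-b$ is bounded by $\alpha\star|b|$. In particular, $U^\dagger\mathcal U(\beta)U\subseteq\mathcal U(\beta+\alpha\star\beta)$.*
2. *$U^\dagger bU-b-i[k,b]$ is bounded by $\alpha\star(\alpha\star|b|)$.*
3. *$U$ is generated in unit time by $k+c_t$, where $|c_t|\le\alpha\star\alpha$.*

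*Proof.* Expand $U^\dagger bU-b$ in nested commutators. Group the terms by the root label $\ell_0$ taken from $b$ and the nonempty multiset $m$ of labels taken from the generator of $U$. A group vanishes unless its sets, including the root, form a connected family under overlap. Otherwise it is a real multiple of the product of its Pauli strings. Assign it to that string and to the union of its sets.

Summing the time integrals over all orderings bounds its coefficient by

$$|b(\ell_0)|\prod_\ell(2\alpha(\ell))^{m(\ell)}. \tag{5}$$

Define $\alpha\star|b|$ by adding these bounds over all connected families with nonidentity product. This gives part 1.

We prove (4) by the usual tree estimate for cluster expansions [17]. The power $s$ is subadditive, and $\sum_{m\ge1}(2\alpha(\ell))^{sm}\le4\alpha(\ell)^s$. Thus we may sum over sets of labels instead of multisets. Assume both norms are nonzero, and introduce two copies of each label, with weights

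$$4\alpha(\ell)^se^{(\kappa-\Delta)|X|}\quad\text{and}\quad z\beta(\ell)^se^{(\kappa-\Delta)|X|},\qquad z=\frac{4\|\alpha\|_\kappa}{\|\beta\|_\kappa}.$$

The second copy represents a root. These weights $w$ satisfy

$$\sum_{X\ni x}w(\ell)e^{\Delta|X|}\le\rho:=8\|\alpha\|_\kappa\le\Delta.$$

For a fixed member $\ell$, sum the product of the other weights over all connected families containing $\ell$. This is at most the corresponding sum over trees rooted at $\ell$. By induction on their depth, the latter is at most

$$\exp\Big(\sum_{X'\cap X\ne\emptyset}w(\ell')e^{\Delta|X'|}\Big)\le e^{\rho|X|}.$$

By convexity, $e^{\rho n}-1\le(\rho/\Delta)e^{\Delta n}$. So the families that cover $x$ and have at least two members have total weight at most

$$\sum_{X\ni x}w(\ell)(e^{\rho|X|}-1)\le\rho^2/\Delta.$$

Keeping those with exactly one root and dividing by $z$ proves (4).

For part 2, write $U^\dagger bU-b=\int U(t)^\dagger i[a_t,b]U(t)\,dt$. Apply part 1 inside the integral, and use $\int|i[a_t,b]|\,dt\le\alpha\star|b|$.

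For part 3, parametrize the path by $[0,1]$, and let $U_r$ be generated by $ra_t$. Then $U_0=I$, $U_1=U$, and

$$i(\partial_rU_r)U_r^\dagger=\int_0^1U_r(1,t)\,a_t\,U_r(1,t)^\dagger\,dt.$$

By part 1, this differs from $k$ by an interaction bounded by $\alpha\star\alpha$. ∎

**Lemma 5 (Conjugation by large rotations).** *Let $|a|\le\alpha$.*

1. *Fix a set of sites at mutual distance at least $R\ge3/\Delta$. For every product unitary $g$ on these sites, $g^\dagger ag$ is bounded by a majorant $\alpha^\sharp$, independent of $g$, with $\|\alpha^\sharp\|_{\kappa-\Delta}\le3\|\alpha\|_\kappa$.*
2. *Fix $E\in\mathcal S$ supported in $\Omega$. For every $\theta$, $e^{i\theta E}ae^{-i\theta E}$ is bounded by a majorant $\alpha^E$, independent of $\theta$, with $\|\alpha^E\|_\kappa\le C\|\alpha\|_\kappa$ for $\kappa\le6$.*

*Both majorants depend linearly on $\alpha$.*

*Proof.* Suppose that a connected set $X$ contains $q$ of the separated sites. If $q\ge2$, it contains at least $R/2$ points in each of the disjoint open balls of radius $R/2$ around them. Hence $q\le\max(1,2|X|/R)$. A string in $X$ is mapped to a combination of at most $3^q\le3e^{\Delta|X|}$ strings, each with coefficient at most $1$ in magnitude. Copying its weight to these strings defines $\alpha^\sharp$.

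In part 2, a string $P$ is either fixed or mapped to $\cos(2\theta)P+\sin(2\theta)\,iEP$. In the latter case, copy its weight to $(X\cup X_E,EP)$, where $X_E$ is a cube assigned to $E$. Only labels meeting $\operatorname{supp}E$ are copied, and their sizes grow by at most $C$. ∎

### A.3 Choosing a twirl

A *twirl of size $M=2^m$* is the list $G$ of all $M$ products of $m$ generating Pauli strings, with repetitions allowed. Summing $QPQ$ over $Q\in G$ gives $MP$ if $P$ commutes with $G$, and zero otherwise.

Fix $E\in\mathcal S\cup\{I\}$. A label $(X,P)$ *survives* if at least one of the strings $P$ and $P\sigma_j$, for $x_j\in X$, lies outside $\{I,E\}$ and commutes with $G$. Write $\alpha^G$ for the restriction of $\alpha$ to surviving labels. We take $E=I$ unless stated otherwise.

**Lemma 6 (A twirl that works at every site).** *For every $\alpha$, $M=2^m\ge2$ and $0<\Delta\le\min(1,\kappa)$, there is a twirl $G$ of size $M$ that commutes with $E$ and satisfies*

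$$\|\alpha^G\|_{\kappa-\Delta}\le\frac CM\Big(\frac{\log M}{\Delta}\Big)^{D+1}\|\alpha\|_\kappa.$$

*Proof.* Set $r=\lceil\Delta^{-1}\log M\rceil$. Labels with $|X|>r$ contribute at most $\|\alpha\|_\kappa/M$.

Choose the generators independently and uniformly from the strings commuting with $E$. A string outside $\{I,E\}$ commutes with all of them with probability $1/M$. Thus a label with $|X|\le r$ survives with probability at most $4r/M$.

Put $B=(4r+2r_0+1)^D$. Call $x$ bad if these labels contribute more than $12Br\|\alpha\|_\kappa/M$ at $x$. By Markov's inequality, this has probability at most $1/(3B)$. The generators are independent across sites, once $\operatorname{supp}E$ is treated as one block. Hence the event at $x$ is independent of all events at distance greater than $2r+r_0$.

The Lovász local lemma [18] states that events of probability at most $p$, each independent of all but $B-1$ others, can all be avoided if $epB\le1$. Some choice therefore has no bad site. ∎

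### A.4 Measuring operator spreading

For an operator $O$ on $\Lambda$ and a site $p$, define

$$\mathrm{osc}_y(O)=\max_{|n|=1}\|[n\cdot\sigma_y,O]\|,\qquad \mathrm{Osc}_p(O)=\sum_y e^{d(y,p)}\mathrm{osc}_y(O).$$

For a Pauli string $P$, we have $\|[P,O]\|\le\sum_{y\in\operatorname{supp}P}\mathrm{osc}_y(O)$.

Let $\mathrm{spr}(U)$ be the least $c\ge0$ such that $\mathrm{Osc}_p(UOU^\dagger)\le e^c\,\mathrm{Osc}_p(O)$ for all $O$ and $p$. This quantity is subadditive under products and vanishes on product unitaries.

**Lemma 7.** *If $U\in\mathcal U(\alpha)$ and $\|\alpha\|_2$ is below a sufficiently small constant, then $\mathrm{spr}(U)\le C\|\alpha\|_2$. Also, $\mathrm{spr}(e^{i\theta E})\le C$ for $E\in\mathcal S$.*

*Proof.* Lemma 4 gives

$$\mathrm{osc}_y(UOU^\dagger)\le\mathrm{osc}_y(O)+\sum_{X,P}(\alpha\star\iota_y)(X,P)\sum_{z\in X}\mathrm{osc}_z(O).$$

Every set in this sum contains $y$, so $e^{d(y,p)}\le e^{|X|}e^{d(z,p)}$. Sum over $y$ and use $\|\alpha\star\iota\|_1\le C\|\alpha\|_2$.

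Conjugation by $e^{i\theta E}$ preserves $\mathrm{osc}_y$ for $y\notin\operatorname{supp}E$. For the other sites, the new value is at most $C\sum_{z\in\operatorname{supp}E}\mathrm{osc}_z(O)$. ∎

## B Constructing Pauli gates in a dressed frame

In this section and the next, the device is known. It will later be the algorithm's current model. To view an operator $O$ *in the frame $W$* means to replace it by $W^\dagger OW$.

**Proposition 8 (Accurate gates from entangling controls).** *There is a constant $a$ such that, for every sufficiently small $\gamma_0$, the following holds for all sufficiently small $\eta$. Every device on $\Omega$ with coefficients at most $2\eta$ has a frame $W\in\mathcal U(\omega)$, with $\|\omega\|_5\le2\gamma_0$, that has this property.*

*For every $0<\gamma\le\gamma_0$, there are a majorant $\alpha$ with $\|\alpha\|_5\le\gamma$ and a waveform $w(Q)$ for each Pauli string $Q$, such that, in the frame $W$:*

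1. *$w(Q)$ implements an element of $Q\,\mathcal U(\alpha)$;*
2. *every initial segment of $w(Q)$ has $\mathrm{spr}\le1$.*

*These waveforms, called pulses, have a common duration at most $\gamma^{-a}$. The duration does not depend on the device or on $\Omega$.*

*Proof.* Set $\gamma_{k+1}=\gamma_k^{6/5}$, $b_0=\gamma_0$ and $b_{k+1}=b_k+\gamma_k^{1/2}$. For small $\gamma_0$, all $b_k$ are at most $1/4$. We construct frames $W_k$ and exponents $\kappa_k\in[5,6]$ such that the following hold in the frame $W_k$.

- There are pulses implementing $U_Q\in Q\,\mathcal U(\alpha_k)$ for all $Q$, with $\|\alpha_k\|_{\kappa_k}\le\gamma_k$.
- Their initial segments have $\mathrm{spr}\le b_k$.
- The device has the form (1), without the range restriction, with $|V_0|+\sum_j|V_j|\le\beta_k$ and $\|\beta_k\|_{\kappa_k}\le b_k$. Every set occurring in $V_j$ contains $x_j$.

For $k=0$, take $W_0=I$ and $\kappa_0=6$. The pulse $w(Q)$ applies amplitude $\pi/2$ along each nonidentity factor of $Q$ for unit time. Equation (3) and Lemma 7 give the three properties for small $\eta$.

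For the induction step, drop the index $k$. Put $\Delta=1/\log(1/\gamma)$, and choose $M=2^m\in[\gamma^{-2},2\gamma^{-2})$. The symbol $\lesssim$ hides fixed powers of $\log(1/\gamma)$. Each use of Lemmas 4–6 lowers $\kappa$ by $\Delta$, and we suppress this index. Only a bounded number of uses are nested in one step. The total loss is therefore at most $C\sum_k1/\log(1/\gamma_k)\le1$.

*Step 1: inverting the pulses.* Apply Lemma 6 to $\alpha$, obtaining a twirl $G$ with generators $Q_1,\dots,Q_m$. Take an Eulerian circuit, starting at zero, of the directed Cayley graph of $\mathbb F_2^m$ with its standard generators. On each edge of type $i$, run $w(Q_i)$. At the first visit to each vertex, including the start, run $w(Q)$ twice.

Move all ideal Pauli factors to the left, where they cancel. The remaining path has majorant $(m+2)M\alpha$. The error of each generator, and that of the doubled pulse, occurs once conjugated by each element of $G$. The first-order term is therefore bounded by $(m+2)M\alpha^G$. By Lemma 4(3), the waveform implements an element $\Xi_Q\in\mathcal U(\xi)$, where $\xi$ is independent of $Q$ and

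$$\|\xi\|\lesssim M^{s-1}\gamma+M^{2s}\gamma^2\lesssim\gamma^{2-4s}.$$

Deleting its first pulse leaves a waveform $\bar w(Q)$ that implements $\Xi_QU_Q^\dagger$.

*Step 2: averaging the controls.* Define $\chi_j(Q)$ by $Q\sigma_jQ=\chi_j(Q)\sigma_j$, and put $\chi_0=1$. Consider any family

$$B_0=R_0,\qquad B_j=g_j\sigma_j+R_j,\qquad |g_j|\le2.$$

Suppose that $|R_0|+\sum_j|R_j|\le\rho$, with $\|\rho\|\le1$, and that every set occurring in $R_j$ contains $x_j$. Choose a twirl $G$ for $\rho$ by Lemma 6, and define

$$B_j'=\frac1M\sum_{Q\in G}\chi_j(Q)\,U_Q^\dagger B_jU_Q,$$

including for $j=0$.

Write $U_Q=QZ_Q$, and let $\bar k$ be the average over $G$ of the first-order terms of $Z_Q$. Then $|\bar k|\le\alpha$, and $\bar k$ does not depend on $j$. By Lemma 4(2), the average of $Z_Q^\dagger\sigma_jZ_Q$ differs from $e^{i\bar k}\sigma_je^{-i\bar k}$ by an interaction bounded by $2\alpha\star(\alpha\star|\sigma_j|)$.

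In the contribution of $R_j$, omitting $Z_Q$ costs at most $\alpha\star|R_j|$. The remaining average retains the strings $P$ for which $P\sigma_j$ commutes with $G$. Apart from $P=\sigma_j$, these have surviving labels. The average of $R_0$ likewise retains only surviving labels. Consequently,

$$B_0'=R_0',\qquad B_j'=g_je^{i\bar k}\sigma_je^{-i\bar k}+h_j\sigma_j+R_j',\qquad |h_j|^s\le\|\rho\|, \tag{6}$$

where

$$|R_0'|+\sum_j|R_j'|\le\rho^G+\alpha\star\rho+4\alpha\star(\alpha\star\iota).$$

This majorant has norm $\lesssim\gamma^2+\gamma\|\rho\|$. Every set occurring in $R_j'$ still contains $x_j$.

Apply (6) first to the device. Absorb $e^{i\bar k}\sigma_je^{-i\bar k}-\sigma_j$ into the remainder. The result is a family of the same kind, with $\|\rho\|\lesssim\gamma$.

Apply (6) again, and let $\bar k$ refer to this second average. The remainder now has norm $\lesssim\gamma^2$. Replacing $h_j\sigma_j$ by $h_je^{i\bar k}\sigma_je^{-i\bar k}$ also costs $\lesssim\gamma^2$, since $|h_j|^s\lesssim\gamma$.

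Let $Q$ and $Q'$ range over the two twirls, and set

$$u^{QQ'}_j=\chi_j(Q)\chi_j(Q')u_j,\qquad H_{QQ'}=U_{Q'}^\dagger U_Q^\dagger H(u^{QQ'})U_QU_{Q'},\qquad \bar H=\frac1{M^2}\sum_{Q,Q'}H_{QQ'}.$$

We have proved that

$$e^{-i\bar k}\bar He^{i\bar k}=\sum_jg_ju_j\sigma_j+R(u),\qquad g_j\in[1/2,2]. \tag{7}$$

The remainder $R(u)$ has a majorant independent of $u$, with norm $\lesssim\gamma^2$. Define $W_{k+1}=W_ke^{i\bar k}$.

*Step 3: implementing the average.* Run $w(Q')$ and $w(Q)$, hold $u^{QQ'}$ for time $t$, and then run $\bar w(Q)$ and $\bar w(Q')$. This implements

$$\Xi_{Q'}\,(U_{Q'}^\dagger\Xi_QU_{Q'})\,e^{-itH_{QQ'}}.$$

Put $n=\lceil\gamma^{-0.7/s}\rceil$ and $\tau=1/n$. A *cycle* runs these waveforms for all pairs $(Q,Q')$, and then for all pairs in reverse order, with $t=\tau/(2M^2)$.

By Lemma 4, the $H_{QQ'}$ have a common majorant $\nu$, independent of $u$, with $\|\nu\|\le C$. Move the $4M^2$ inverse errors to the right of the exponentials. This conjugates them by elements of $\mathcal U(\tau\nu)$. Their product has a majorant of norm $\lesssim M^{2s}\|\xi\|\lesssim\gamma^{2-8s}$.

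For the product-formula error, let $S(t)$ be $e^{it\bar H}$ times the symmetric product of exponentials with total time $t$. Symmetry gives $S(t)=I+\mathcal O(t^3)$. The generator $i\dot SS^\dagger$ is a sum of interactions with total majorant $2\nu$, each conjugated by an element of $\mathcal U(2t\nu)$.

Expand these conjugations as in Lemma 4. A multiset of size $q$ contributes a term proportional to $t^q$. The terms with $q=0$ and $q=1$ sum to the zero operator, so we discard them. Choose $t_0^s=\Delta/C$, so that Lemma 4 applies to $2t_0\nu$. By (5), the other terms are bounded by

$$(t/t_0)^2\,(2t_0\nu)\star(2\nu),\qquad t\le t_0.$$

Since $\tau\le t_0$, integration gives a majorant for $S(\tau)$ of norm $\lesssim\tau^{3s}\le\gamma^{2.1}$.

Finally, pass to the frame $W_{k+1}$ and treat $R(u)$ in the interaction picture. Lemma 4 and (7) show that a cycle implements an element of

$$e^{-i\tau F}\,\mathcal U(\xi'),\qquad F=\sum_jg_ju_j\sigma_j,\qquad \|\xi'\|\lesssim\gamma^{2-8s}. \tag{8}$$

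The majorant $\xi'$ does not depend on $u$.

*Step 4: assembling the new pulses.* Let $P$ be the desired Pauli string, and set $R=\lceil3/\Delta\rceil$. Treat the cosets of $R\mathbb Z^D$ one at a time. Within the current coset, put $u_j=\pi/(2g_j)$ along each nonidentity factor of $P$. Set all other amplitudes to zero and run $n$ cycles.

The ideal factors in (8) implement the restriction of $P$ to the coset. Moving them to the left conjugates each error by a product unitary supported on that coset. By Lemma 5(1), the errors have total majorant $n(\xi')^\sharp$. Adding the $R^D$ cosets gives a majorant $\alpha_{k+1}$, independent of $P$, with

$$\|\alpha_{k+1}\|\lesssim n^s\gamma^{2-8s}\lesssim\gamma^{1.29}.$$

For small $\gamma_0$, this is at most $\gamma^{6/5}$.

An initial segment of a new pulse has three parts. Its complete cycles give a product unitary times an element of $\mathcal U(\alpha_{k+1})$. In the unfinished cycle, the complete old pulses and the holds give a Pauli string times an element of $\mathcal U(CmM^3\alpha+\tau\nu)$, whose majorant has norm $\lesssim\gamma^{0.7}$. What remains is an initial segment of at most one old pulse. By Lemma 7, the spreading bound increases by at most $\gamma^{1/2}$, including the change of frame.

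We may take $\beta_{k+1}=\beta_k+\alpha\star(\beta_k+\iota)$, whose norm also increases by at most $\gamma^{1/2}$. This completes the induction.

*Taking the limit.* The frames converge to $W\in\mathcal U(\sum_k\alpha_k)$, and $W_k^\dagger W\in\mathcal U(\sum_{i\ge k}\alpha_i)$. The last majorant has norm at most $2\gamma_k$. In the frame $W$, the stage-$k$ pulses therefore have error norm at most $5\gamma_k$. Their initial segments have $\mathrm{spr}\le b_k+C\gamma_k\le1$.

Stage $k$ multiplies the duration by at most $\gamma_k^{-C}$, and all counts and holding times depend only on the sequence $(\gamma_k)$. The stage-$k$ duration is thus at most $\gamma_k^{-5C}$. Given $\gamma\le\gamma_0$, use the first stage with $5\gamma_k\le\gamma$. Since $\gamma_k\ge(\gamma/5)^{6/5}$, its duration is at most $\gamma^{-a}$, with $a$ independent of $\gamma_0$. ∎

## C Reshaping while preserving a signal

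We next construct the long waveforms used for estimation. The following elementary lemma handles the phase accumulated by the probe.

**Lemma 9 (Cancelling a known phase).** *Let $m_0=2\cdot32!$. For every $|z|=1$ and integer $h\ge1$, there are signs $\varsigma_l\in\{\pm1\}$, with $\varsigma_0=1$, such that*

$$\Big|\sum_{l=0}^{m_0^h-1}\varsigma_lz^l\Big|\le2^{-h}.$$

*Proof.* Any finite family of plane vectors of length at most $1$ has a signed sum of length at most $2$. Indeed, among any three, two have a sum or difference of length at most $1$. We can merge such pairs until at most two vectors remain.

By Dirichlet's theorem, some $1\le q\le32$ satisfies $|1-z^q|\le\pi/16$. Since $2q$ divides $m_0$, the first $m_0$ indices can be partitioned into pairs $\{l,l+q\}$. Give the members of each pair opposite signs, and orient the pairs using the preceding observation. The sum has modulus at most $\pi/8<1/2$.

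For general $h$, multiply the sums obtained for $z,z^{m_0},\dots,z^{m_0^{h-1}}$. An overall sign change makes $\varsigma_0=1$. ∎

Let $\mathcal N$ consist of the vectors $\pm e_i$ and $(e_i+e_{i'})/\sqrt2$, $i\ne i'$, in $\mathbb R^3$. A *germ* is a control vector $b$ that is nonzero on at most two sites, with $b_y\in\pi\mathcal N$ at each such site. Its ideal evolution $g_b(t)=e^{-it\,b\cdot\sigma}$ has period one, up to phase.

**Proposition 10 (Long sensing waveforms).** *For every sufficiently small $\vartheta>0$, the following holds for all sufficiently small $\eta$. Take a device on $\Omega$ with coefficients at most $2\eta$, a string $E\in\mathcal S$ and a germ $b$, both supported in $\Omega$. There is an infinite waveform, made of pulses and of holding intervals with $u=b$, whose evolution $U(t)$ has these properties.*

1. *In every initial segment, the time spent in pulses is at most $\vartheta$ times the holding time.*
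2. *Whenever no pulse is in progress,*
$$U(t)\in g_b(t')\,Q(t)\,e^{-i\theta(t)E}\,\mathcal U(\alpha_*),\qquad\|\alpha_*\|_3\le\vartheta.$$
*Here $t'$ is the elapsed holding time, and $Q(t)$ is a Pauli string commuting with $E$.*
3. *At all times, $\mathrm{spr}(U(t))\le C$.*

*The timetable depends only on $D$, $r_0$ and $\vartheta$.*

*Proof.* Let $a$ be the constant in Proposition 8. Set

$$A=2a+1,\qquad c=\min(s/2,1/A),\qquad\zeta_{k+1}=\zeta_k^{1+c},$$

with $\zeta_0$ small. Apply Proposition 8 with $\gamma_0=\zeta_0$, and work in the resulting frame $W$.

We construct blocks $B_k$, with holding time $L_k\ge\zeta_k^{-A}$, that implement elements of

$$e^{-i\varphi_kE}\,\mathcal U(\alpha_k),\qquad\|\alpha_k\|_{\kappa_k}\le\zeta_k,\qquad\kappa_k\in[3,4]. \tag{9}$$

The block $B_0$ holds $b$ for time $L_0=\lceil\zeta_0^{-A}\rceil$. For small $\eta$, Eq. (3) and Lemma 4 give (9), with $\varphi_0=0$ and $\kappa_0=4$.

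Suppose that $B_k$ is given, and drop the index $k$ from its parameters. Put $\Delta=1/\log(1/\zeta)$ and choose $M=2^m\in[1/\zeta,2/\zeta)$. We use three ingredients:

- a twirl $G=(Q_0=I,\dots,Q_{M-1})$ for $\alpha$ that commutes with $E$, from Lemma 6;
- $n=m_0^{2m}$ signs with $|\sum_{l<n}\varsigma_le^{2il\varphi}|\le M^{-2}$, from Lemma 9;
- pulses with majorant $\alpha'$ satisfying $\|\alpha'\|_5\le\zeta^2$, from Proposition 8.

Put $J=nM$. Since $J\le M^{250}$, we have $J^s\le M^{1/4}$. For $l<n$ and $v<M$, define

$$F_{l+nv}=E^{(1-\varsigma_l)/2}Q_v,$$

and set $F_J=I$. The block $B_{k+1}$ runs $B_k$ followed by $w(F_{q+1}F_q)$, for $q=0,\dots,J-1$.

All the $F_q$ commute with $E$. After $q$ of these pairs, the evolution therefore lies in

$$F_qe^{-iq\varphi E}\,\mathcal U(\nu_k),\qquad\nu_k=J(\alpha+\alpha')^E,\qquad\|\nu_k\|_{\kappa_k}\le C\zeta^{3/4}. \tag{10}$$

In this representation, a string $P$ in the error of copy $q$ becomes $e^{iq\varphi E}F_qPF_qe^{-iq\varphi E}$. We sum its first-order contribution over $q$ in three cases.

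If $P$ anticommutes with $E$, the sum is

$$\sum_v\pm\sum_l\varsigma_le^{2i(l+nv)\varphi E}P.$$

The choice of signs bounds all these contributions by $M^{-1}\alpha^E$. If $P\ne E$ commutes with $E$, the twirl bounds its contribution by $J\alpha^G$. The strings $P=E$ contribute $\psi E$, for some real $\psi$.

By Lemma 4(3), the error of $B_{k+1}$ is generated in unit time by $\psi E$ plus an interaction bounded by

$$M^{-1}\alpha^E+J\alpha^G+J(\alpha')^E+\nu_k\star\nu_k.$$

Extract $e^{-i\psi E}$ in the interaction picture, using Lemma 5(2). This gives the form (9), with $\varphi_{k+1}=J\varphi+\psi$ and $\kappa_{k+1}=\kappa_k-\Delta$. Up to fixed powers of $\log(1/\zeta)$, the new error norm is at most

$$\zeta^{1+s}+\zeta^{7/4}+\zeta^{7/4}+\zeta^{3/2}.$$

For small $\zeta_0$, it is at most $\zeta^{1+c}$, and the total loss in $\kappa$ is at most $1$. Also, $L_{k+1}=JL_k\ge\zeta_k^{-A-1}\ge\zeta_{k+1}^{-A}$. This completes the induction.

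Each block is an initial segment of the next, so the blocks define an infinite waveform. A pulse added at level $k$ lasts at most $\zeta_k^{-2a}\le\zeta_kL_k$, and it follows its own complete copy of $B_k$. In any initial segment, the ratio of pulse time to holding time is thus at most $\sum_k\zeta_k$. This proves part 1.

When no pulse is in progress, the evolution in the original frame factors as

$$U(t)=U_{\rm hold}\,W\,Y_0Y_1\cdots Y_K\,W^\dagger.$$

Here $U_{\rm hold}$ is an initial segment of $B_0$, and each $Y_k$ has the form (10). Apply (3) to $U_{\rm hold}$. Move the Pauli factors and rotations about $E$ to the left of all errors. Each error is conjugated by one Pauli string and one rotation. Part 2 follows with

$$\alpha_*=\Big(L_0\beta_*+2\omega+\sum_k\nu_k\Big)^E,\qquad\|\alpha_*\|_3\le C\zeta_0^{3/4}\le\vartheta.$$

Part 3 follows from part 2, Lemma 7, and the bound on unfinished pulses in Proposition 8. ∎

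## D Learning the device

Group the coefficients by the support $S$ of their Pauli string. Anchor each group at the lexicographically first site $p$ of $S$. A nonzero commutator $[\sigma_j,E]$ has the same support as $E$, so (2) holds separately in each group.

The algorithm maintains a model $\hat H(u)$ that satisfies (2) and has coefficients at most $2\eta$. Write

$$\tilde H(u)=H(u)-\hat H(u)=\tilde V_0+\sum_ju_j\tilde V_j.$$

### D.1 Identifying the coefficients

A *test* for $S$ is a pair $(E,b)$, where $\operatorname{supp}E=S$ and $b$ is a germ supported within distance $r_0$ of $p$. There are at most $C$ tests. With $\overline{\operatorname{tr}}$ denoting the normalized trace, the *response* of a test is

$$f(E,b)=\int_0^1\overline{\operatorname{tr}}\big(\tilde H(b)\,g_b(t)Eg_b(t)^\dagger\big)\,dt. \tag{11}$$

It is linear in the errors of the group $S$ and does not involve any other group.

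**Lemma 11 (The responses determine the errors).** *The map from the errors of a group, subject to (2), to its responses has a linear left inverse of norm at most $C$.*

*Proof.* Up to translation, there are finitely many such maps, including those at the boundary of $\Lambda$. It suffices to prove injectivity.

Keep only strings with support exactly $S$, and suppose that all responses vanish. Then $\Pi_b\tilde H(b)=0$ for every germ used in the tests, where $\Pi_b$ averages conjugation by $g_b(t)$ over a period.

The germ $b=0$ gives $\tilde V_0=0$. Driving a single site outside $S$ gives $\tilde V_j=0$ for $x_j\notin S$.

For $y\in S$, write $\tilde V_{y,i}=\sum_l\sigma_{y,l}\otimes A_{il}$. Driving only $y$, along $n$, gives

$$(n\cdot\sigma_y)\otimes\sum_{i,l}n_in_lA_{il}=0.$$

As $n$ ranges over $\mathcal N$, this shows that $A_{il}=-A_{li}$. By the Pauli commutation relations,

$$\tilde V_{y,i}=i[K_y,\sigma_{y,i}]$$

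for a real combination $K_y$ of strings with support $S$.

Now drive distinct sites $y,y'\in S$ along $e_i$ and $\pm e_{i'}$. Since $\Pi_b[K_{y'},b\cdot\sigma]=0$, we obtain

$$\Pi_b[K_y-K_{y'},\sigma_{y,i}]=0.$$

Decompose $K_y-K_{y'}$ into joint eigenvectors of $\operatorname{ad}\sigma_{y,i}$ and $\operatorname{ad}\sigma_{y',i'}$. Their eigenvalues $q,q'$ belong to $\{0,\pm2\}$, and $\Pi_b$ retains those with $q\pm q'=0$. Using both signs, we find that all components with $q\ne0$ and $q'\ne0$ vanish.

These components span the strings that anticommute with both driven Pauli matrices. Every string with support $S$ has this property for some $i,i'$. Hence all the $K_y$ equal one operator $K$. Finally,

$$\sum_j[\sigma_j,[\sigma_j,K]]=8|S|K, \tag{12}$$

so (2) forces $K=0$. ∎

### D.2 Executing one refinement

**Lemma 12 (Halving the error at one site).** *The following holds for sufficiently small $\eta$. Suppose that $\Omega$ contains all sites of $\Lambda$ within distance $2r_0$ of $p$. Suppose also that it contains the support and control site of every nonzero coefficient of the model. Let $0<\mu\le\eta$, and assume that the errors anchored at each site $y$ are at most $\mu2^{d(y,p)}$.*

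*Then $\mathcal O(\log(1/\delta'))$ experiments, each of duration $\mathcal O(1/\mu)$, reduce all errors anchored at $p$ to at most $\mu/2$, with probability at least $1-\delta'$. The new estimates satisfy (2). Arbitrary waveforms may be applied outside $\Omega$ during these experiments.*

*Proof.* Fix a test $(E,b)$ anchored at $p$. Let $c$ be a small constant, to be chosen last, and put $\vartheta=c^2$. Take $\eta\le c^2$ small enough for Proposition 10.

Construct the waveform of that proposition for the model. Stop it when its holding time reaches $T_h=\lceil c/\mu\rceil$. Its duration $T$ satisfies $\mu T\le4c$.

Let $U(t)$ be the model evolution on all of $\Lambda$. Outside $\Omega$, it is a product unitary. During holding intervals we can therefore write

$$U(t)=\Gamma(t)\,\Xi(t),\qquad\Xi(t)\in\mathcal U(\alpha_*),$$

where $\Gamma(t)$ is $g_b(t')Q(t)e^{-i\theta(t)E}$ times this outside unitary.

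The true evolution is $U(t)Y(t)$, where $Y$ is generated by

$$K(t)=U(t)^\dagger\tilde H(u(t))U(t).$$

Define $K_0(t)=\Gamma(t)^\dagger\tilde H(u(t))\Gamma(t)$ during holding intervals, and $K_0(t)=0$ during pulses.

*Comparing the dynamics.* The assumption on the errors implies that, for every operator $B$,

$$\|[\tilde H(u),B]\|\le C\mu\,\mathrm{Osc}_p(B). \tag{13}$$

Call $B$ *local* if it is supported within distance $2r_0$ of $p$. For local $B$, Eq. (13) and Proposition 10(3) give

$$\|[K(t),B]\|\le C\mu\|B\|. \tag{14}$$

Expand a local $B$ in Pauli strings, each labeled by the ball of radius $2r_0$ around $p$. Apply Lemma 4 with $\kappa=3$ and $\Delta=1$. Every resulting set $X$ contains $p$, so its string has $\mathrm{Osc}_p\le2|X|e^{|X|}\le2e^{2|X|}$. Hence

$$\|\Xi B\Xi^\dagger-B\|+\mathrm{Osc}_p(\Xi B\Xi^\dagger-B)\le C\vartheta\|B\|. \tag{15}$$

Let $O$ be a Pauli matrix at $p$ that anticommutes with $E$. The commutator $[K_0,O]$ is local and has norm at most $C\mu$. During holding intervals,

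$$[K,O]-[K_0,O]=\Xi^\dagger[K_0,\Xi O\Xi^\dagger-O]\Xi+\big(\Xi^\dagger[K_0,O]\Xi-[K_0,O]\big).$$

By (13), (15) and $\mathrm{spr}(\Gamma)\le C$, its norm is at most $C\vartheta\mu$. Pulses occupy time at most $\vartheta T$, and (14) applies to them. Thus

$$\int_0^T\|[K(t)-K_0(t),O]\|\,dt\le C\vartheta c.$$

Set $Z(t)=i\int_t^T[K_0(v),O]\,dv$. This operator is local and has norm at most $Cc$. Moreover,

$$\frac d{dt}\,Y^\dagger(O+Z)Y=iY^\dagger\big([K-K_0,O]+[K,Z]\big)Y.$$

Integrating and using (14) yields

$$\|Y(T)^\dagger OY(T)-O-Z(0)\|\le Cc^2.$$

Define $O_{\rm f}=\Gamma(T)O\Gamma(T)^\dagger$. One more use of (15) gives

$$\big\|Y(T)^\dagger U(T)^\dagger O_{\rm f}\,U(T)Y(T)-O-Z(0)\big\|\le Cc^2. \tag{16}$$

*Reading out the response.* Put $O'=-iOE$. This is a Pauli string up to sign, and $i[O,O']=2E$. In the state proportional to $I+O'$, the expectation of $O+Z(0)$ is

$$\overline{\operatorname{tr}}(O'Z(0))=2\int_0^T\overline{\operatorname{tr}}(K_0(t)E)\,dt=2T_hf(E,b). \tag{17}$$

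The last equality uses $\Gamma E\Gamma^\dagger=g_bEg_b^\dagger$. Controls outside $\Omega$ do not contribute, since their error terms do not act on $p$.

Only the marginal on the ball of radius $2r_0$ enters (17). This marginal is a mixture of products of Pauli eigenstates, each ideally prepared by one unit-time rotation. Since $T_h$ is an integer, $O_{\rm f}$ is a combination of $O$ and $O'$ with known coefficients of magnitude at most $1$. Each is ideally measured by one unit-time rotation and a parity readout.

By Duhamel's formula, using the actual controls for these rotations changes a local observable $B$ by at most $C\eta\|B\|$. The SPAM errors contribute at most $C\eta$ as well. By (16) and (17), the experimental estimate of $O_{\rm f}$ therefore has mean within $Cc^2$ of $2T_hf(E,b)$. This holds whatever is applied outside $\Omega$.

By the Azuma–Hoeffding inequality, $\mathcal O(c^{-4}\log(1/\delta'))$ repetitions make the sampling error at most $c^2$ for all tests anchored at $p$. Dividing by $2T_h$ estimates every response to error $Cc\mu$. Apply the left inverse of Lemma 11 and add the result to the model. This preserves (2) and leaves errors at most $Cc\mu$.

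The constant $C$ does not depend on $c$. Choose $c$ with $Cc\le1/2$. This determines $\vartheta$, and then $\eta$. ∎

### D.3 Estimating one coefficient

*Proof of Theorem 1(1).* Let $o$ be the anchor of the desired coefficient, and put $l_*=\lceil\log_2(\eta/\epsilon)\rceil$. Let $\Omega$ consist of the sites within distance $l_*+2r_0$ of $o$. Start from the model whose coefficients are all zero.

We maintain the following invariant before round $l$:

$$\text{every error anchored at }y\text{ is at most }\eta\,2^{d(y,o)-l}. \tag{18}$$

It holds for $l=0$.

In round $l<l_*$, visit every site $p$ with $r:=d(p,o)\le l$. Apply Lemma 12 with

$$\mu=\eta2^{r-l},\qquad\delta'=\delta\,2^{-(l_*-l)-r}/C.$$

Its hypothesis follows from (18) and the triangle inequality. Its conclusion gives (18) for $l+1$ at every visited site. The other sites have never been updated, so their errors are at most $\eta$, which also suffices.

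A successful update keeps all coefficients at most $2\eta$. We discard any update that violates this bound, so the algorithm is always well defined.

For large enough $C$, the failure probabilities sum to at most $\delta$. After the last round, the errors anchored at $o$ are at most $\epsilon$. The total evolution time is at most

$$C\sum_{l<l_*}\sum_{r\le l}(r+1)^{D-1}\,\frac{2^{l-r}}{\eta}\,\big(\log\delta^{-1}+l_*-l+r\big)=\mathcal O(\epsilon^{-1}\log\delta^{-1}).$$

The number of experiments is $\mathcal O\big(l_*^{D+1}(l_*+\log\delta^{-1})\big)$. ∎

### D.4 Estimating all coefficients in parallel

*Proof of Theorem 1(2).* The preceding algorithm operates within distance $\rho=l_*+2r_0$ of $o$ and tolerates arbitrary controls elsewhere. Its timetable can be made independent of $o$ and of all outcomes. To do so, enumerate rounds, relative positions and tests in a fixed order, and remain idle whenever a test does not exist in $\Lambda$.

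Centers in one coset of $(2\rho+1)\mathbb Z^D$ have disjoint balls. Run their algorithms simultaneously, each with its own model and with failure probability $\delta/N$. There are $\mathcal O(\log^D\epsilon^{-1})$ cosets. A union bound completes the proof. ∎

## E Lower bound for larger error models

*Proof of Theorem 2.* By (12), the map $K\mapsto\sum_j[\sigma_j,[\sigma_j,K]]$ is invertible on the real span of $\mathcal S$. Every coefficient vector is therefore the sum of one satisfying (2) and one of the form

$$V_0=0,\qquad V_j=i[K,\sigma_j].$$

Since $\mathcal L$ strictly contains the space defined by (2), it contains such a vector with $K\ne0$. Below, constants may depend on $K$ and $\Lambda$.

Compare two devices. The first has all coefficients zero and perfect SPAM. The second has $V_0=0$ and $V_j=it[K,\sigma_j]$, and its preparation and measurement are conjugated by $e^{itK}$. Choose $t=\Theta(\epsilon)$ so that some coefficient differs by $3\epsilon$. For small $\epsilon$, both devices satisfy the bounds on coefficients and SPAM error.

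View the second device in the frame $e^{itK}$. This changes no outcome probability and makes its SPAM perfect. Its control Hamiltonians become

$$e^{-itK}\big(\sigma_j+it[K,\sigma_j]\big)e^{itK}=\sigma_j+\mathcal O(t^2).$$

The two Hamiltonians thus differ by $\mathcal O(\epsilon^2)$ in operator norm for every allowed $u$. An experiment of duration $\tau$ has outcome distributions at total variation distance $\mathcal O(\epsilon^2\tau)$.

Couple the two executions of an adaptive algorithm until their outcomes first differ. If the total evolution time is at most $T$, they differ with probability $\mathcal O(\epsilon^2T)$. A successful learner distinguishes the devices with probability $2/3$, so this probability must be at least $1/3$. Hence $T=\Omega(\epsilon^{-2})$. ∎
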